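# The Input Cost of Non-Conservative Invariance on Convex Safe Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constraint-lifting controllers keep an entire open safe set forward invariant at relative degree two, which requires inputs that are unbounded over that set. This paper determines how much input is needed from each initial state. The main results concern the double integrator in a bounded convex set of any dimension, with the input measured in the Euclidean norm. If each supporting half-space can be respected separately with peak input $M$, then the whole set can be respected with peak input $3M/2$. The constant is optimal, already for boxes. An explicit static feedback is then constructed that keeps the open set invariant and stabilizes any interior target. Up to an arbitrarily small additive term, its peak input is at most $8$ times the minimum from every initial state, and a similar bound holds simultaneously in every $L^p$ norm with $p>1$. A peak bound with plant-dependent constants is obtained for fully actuated nonlinear systems. Both the half-space test and simultaneous near-optimality are shown to fail at every relative degree above two.

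## I. Introduction

A position constraint cannot be enforced at the last moment with a bounded force. A safe controller must therefore either give up part of the safe set or use large inputs near its boundary. Portella Delgado and Goel [1] take the second route. By lifting a box through inverse sigmoids, they obtain an explicit stabilizing law under which the whole open box is invariant, a property they call *non-conservative invariance*. They design the law with its conditioning near the boundary in mind, and they state that the framework extends to higher relative degree. This raises a question: *how much input does non-conservative invariance require from a given state, and can one explicit law come close to that amount from every state?*

Barrier Lyapunov functions [2] and dissipative avoidance feedback [3] also use gains that grow near the boundary. Like [1], these works do not compare the resulting input with the least possible one. Section II-C shows that the ratio is unbounded for the law of [1], whichever sigmoid is used.

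Control barrier functions (CBFs) of higher order [4] certify a subset of the safe set. Compatible families are known for polyhedral position constraints [5] and for box constraints [6]. The closest quantitative result is due to Breeden and Panagou [7]. For a Euclidean input ball in $\mathbb R^n$, they show that barriers whose input gradients have pairwise nonnegative inner products are jointly feasible if each is designed for a ball smaller by the factor $\sqrt n$.

The states that can be kept safe with a given input bound form the viability kernel. It is explicit when the state and input bounds both decouple by coordinate [8], and it can be approximated numerically in other cases [9], [10]. Smooth selection theory [11] treats more general problems, with constants that depend on the dimension. Table I compares the control results with those obtained here.

**Table I. Guarantees on input size.**

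| Method | States covered | Input guarantee |
|---|---|---|
| Constraint lifting [1] | Whole open box | Unbounded ratio to the minimum |
| Polyhedral CBFs [5] | A subset set by a gain | Sufficient bound, no ratio |
| Composed CBFs [7] | Intersection of CBF sets | Factor $\sqrt n$, under an angle condition |
| Theorem 2 (double integrator) | Convex set, all velocities | Sharp factor $3/2$ over the half-space test |
| Theorem 3 (double integrator) | Convex set, all velocities | One feedback, factor $8$ plus a small term |

This paper makes three contributions. First, a comparison principle shows that a convex set needs no more input than a box that is overshot at least as much under coasting. This yields the sharp factor $3/2$. Second, a feedback is constructed that is nearly optimal from all initial states and in all $L^p$ norms with $p>1$. Third, polytopes in $\mathbb R^3$ show that neither guarantee survives at relative degree three or more.

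Several ingredients are borrowed. Braking by time to contact goes back to Lee [12], and steering toward a projected point appears in [13]. The selection step in Section III is the minimax device behind Kirszbraun-type extension theorems [14]. The counterexample is modeled on Korovkin's test functions [15].

Section II defines the cost and bounds it from below. Section III proves the sharp upper bound, and Section IV constructs the controller. Section V treats higher relative degree, Section VI revisits the attitude problem of [1], and Section VII concludes.

## II. Problem Formulation and Preliminaries

### A. Notation

The Euclidean norm is $|\cdot|$, the norm of $|u|$ in $L^p(0,\infty)$ is $\|u\|_p$, and $z_+\triangleq\max\{z,0\}$. A *box* is a product of bounded intervals. For a closed convex set $K$, let $\Pi_K$ be the nearest-point projection and let $r_K(y)\triangleq y-\Pi_K(y)$. The map $r_K$ is Lipschitz, the gradient of $|r_K|^2$ is $2r_K$, and

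$$\langle r_K(y),z-\Pi_K(y)\rangle\le0\qquad\text{for all }z\in K.\tag{1}$$

Throughout, $X\subset\mathbb R^n$ is a nonempty bounded open convex set of diameter $\Delta$. The subscript $K$ is omitted when $K=\overline X$. For $x\in X$ and $|a|=1$, define

$$d_a(x)\triangleq\sup_{y\in X}\langle a,y-x\rangle .$$

Note that $\min_a d_a(x)=\operatorname{dist}(x,\partial X)$.

### B. System Description

Consider the double integrator

$$\dot x=v,\qquad\dot v=u,\qquad(x(0),v(0))=(x_0,v_0)\in X\times\mathbb R^n.\tag{2}$$

The nonlinear class of [1] is treated in Section IV-C.

**Definition II.1.** A locally integrable input is *safe* if $x(t)\in\overline X$ for all $t\ge0$. The *least cost* $U_p$ of the initial state is the infimum of $\|u\|_p$ over safe inputs.

**Remark 1.** A safe input may depend on the initial state, touch the boundary, ignore velocity limits, and fail to converge. Hence $U_p$ is a lower bound for every controller that keeps the position in $X$.

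### C. Excess Input of the Lifted Controller

Let $n=1$, with unit position and velocity bounds and target $0$. With inverse sigmoid $\eta$ and gain $k_1>0$, the law of [1] is

$$u=-\frac{\eta'(x)}{k_1\eta'(v)}\big(\eta'(x)v+k_1\eta(x)\big).$$

Fix $v_0\in(0,1)$ and let $x_0=1-d>0$. Then $|u(0)|\ge c\,\eta'(x_0)^2$, where $c>0$ is independent of $d$. Since $\eta'$ is not integrable at $1$, for every $\varepsilon>0$ there is a sequence $d\to0$ along which $|u(0)|\ge c\,d^{-2+\varepsilon}$. Constant braking needs only $v_0^2/(2d)$.

### D. Overshoot and Associated Functions

Define the *overshoot profile* and its peak by

$$\mu(s)\triangleq\frac{2\operatorname{dist}(x_0+sv_0,X)}{s^2},\qquad\beta\triangleq\sup_{s>0}\mu(s).$$

The distance equals $\max_{|a|=1}(s\langle a,v_0\rangle-d_a(x_0))_+$. Maximizing over $s$ gives

$$\beta=\max_{|a|=1}\frac{\langle a,v_0\rangle_+^2}{2d_a(x_0)}.\tag{3}$$

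Thus $\beta$ is the braking deceleration demanded by the worst single supporting half-space.

**Remark 2.** The facets alone do not suffice in (3). For $X=(-1,1)^n$, $x_0=0$, and $v_0=(1,\dots,1)$, each facet demands $1/2$, whereas $\beta=\sqrt n/2$.

**Proposition II.1.** For $1<p\le\infty$,

$$\|\mu\|_p\le A_pU_p,\qquad A_p\triangleq\frac2{(1-1/p)(2-1/p)}.$$

In particular, $\beta\le U_\infty$.

*Proof.* For a safe input, $x_0+sv_0+\int_0^s(s-t)u(t)\,dt\in\overline X$. Hence $\mu(s)\le\int_0^12(1-z)|u(zs)|\,dz$. As in the proof of Hardy's inequality, Minkowski's inequality gives

$$\|\mu\|_p\le\|u\|_p\int_0^12(1-z)z^{-1/p}\,dz=A_p\|u\|_p.\qquad\blacksquare$$

**Proposition II.2.** Let $K$ be closed and convex, let $x,v\in\mathbb R^n$, and write $r_\sigma=r_K(x+\sigma v)$. For $0\le\sigma\le\sigma'$,

$$\langle r_\sigma,r_{\sigma'}\rangle\ge|r_\sigma|^2+(\sigma'-\sigma)\langle r_\sigma,v\rangle.\tag{4}$$

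If $x\in K$, then $\langle r_\sigma,v\rangle\ge0$ and $\langle r_\sigma,r_{\sigma'}\rangle\ge0$. If $x\in K$ and $K$ is a box, then (4) is an equality.

*Proof.* Apply (1) with $y=x+\sigma v$. The choice $z=\Pi_K(x+\sigma'v)$ gives (4). If $x\in K$, then $r_0=0$, and the choice $z=x$ gives $|r_\sigma|^2\le\sigma\langle r_\sigma,v\rangle$. Both sign conditions follow.

In a box, a coordinate that has left its interval at time $\sigma$ is projected to the same endpoint at time $\sigma'$. The other coordinates of $r_\sigma$ vanish. Hence the first application of (1) is an equality. ∎

## III. Sharp Bound on the Peak Input

This section shows that $\beta$ determines $U_\infty$ up to the factor $3/2$. The equality case of (4) is what makes boxes extremal.

### A. Comparison with a Box

**Proposition III.1.** Let $a_s\in\mathbb R^n$ and $b_s\in\mathbb R^m$, for $s$ in a set $\mathcal A$, satisfy $\langle a_s,a_{s'}\rangle\ge\langle b_s,b_{s'}\rangle$ for all $s,s'\in\mathcal A$. Then, for each $w\in\mathbb R^m$, there is $e\in\mathbb R^n$ with $|e|\le1$ such that

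$$|w|\langle e,a_s\rangle\le\langle w,b_s\rangle\qquad\text{for all }s\in\mathcal A.$$

*Proof.* By compactness of the unit ball, it suffices to treat finite $\mathcal A$. For each probability vector $\pi$, the hypothesis gives $|\sum\pi_sa_s|\ge|\sum\pi_sb_s|$. By the minimax theorem,

$$\min_{|e|\le1}\max_s\big(|w|\langle e,a_s\rangle-\langle w,b_s\rangle\big)=\max_\pi\Big(-|w|\Big|\sum\pi_sa_s\Big|-\Big\langle w,\sum\pi_sb_s\Big\rangle\Big)\le0.\qquad\blacksquare$$

**Theorem 1 (Box comparison).** Let $B\subset\mathbb R^m$ be a closed box, let $y:[0,H]\to B$ be $C^2$, and let $\delta\ge0$. Assume that

$$\operatorname{dist}(x_0+sv_0,X)^2\le\operatorname{dist}(y(0)+s\dot y(0),B)^2+\delta,\qquad0\le s\le H.\tag{5}$$

Then there is an input of (2) such that $|u(t)|\le|\ddot y(t)|$ almost everywhere and $\operatorname{dist}(x(t),X)^2\le\delta$ on $[0,H]$.

*Proof.* Let $w=\ddot y$. The set $\mathcal U$ of measurable inputs with $|u|\le|w|$ is weakly compact in $L^2(0,H)$. For $u\in\mathcal U$, define

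$$P(t,s)=x_0+sv_0+\int_0^t(s-\theta)_+u(\theta)\,d\theta,\qquad Q(t,s)=y(0)+s\dot y(0)+\int_0^t(s-\theta)_+w(\theta)\,d\theta .$$

These are the positions at time $s$ if the inputs are switched off at time $t$. Let

$$G(t,s)=|r(P(t,s))|^2-|r_B(Q(t,s))|^2,\qquad E_u(t)=\max_{0\le s\le H}G(t,s).$$

Then $E_u(t)\ge G(t,0)=0$, and $E_u(0)\le\delta$ by (5).

Fix $\varepsilon>0$. Consider the times $t\in[0,H]$ for which some $u\in\mathcal U$ satisfies $E_u(t)\le\delta+\varepsilon t$. This set contains $0$ and is closed by weak compactness. Let $t$ be its largest element, let $u$ be a corresponding input, and suppose that $t<H$.

Write $a_s=r(P(t,s))$ and $b_s=r_B(Q(t,s))$. Let $\mathcal A$ consist of the maximizers of $G(t,\cdot)$ that lie in $(t,H]$. Then $|a_s|\ge|b_s|$ on $\mathcal A$, because $E_u(t)\ge0$. For $s\ge t$,

$$P(t,s)=x(t)+(s-t)v(t),\qquad Q(t,s)=y(t)+(s-t)\dot y(t).$$

If $s<s'$ belong to $\mathcal A$, then $s\in(t,H)$, so $\partial_sG(t,s)=0$. That is, $\langle a_s,v(t)\rangle=\langle b_s,\dot y(t)\rangle$. Since $y(t)\in B$, Proposition II.2 yields

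$$\langle a_s,a_{s'}\rangle\ge|a_s|^2+(s'-s)\langle a_s,v(t)\rangle\ge|b_s|^2+(s'-s)\langle b_s,\dot y(t)\rangle=\langle b_s,b_{s'}\rangle .$$

Take $e$ from Proposition III.1 for the vector $w(t)$, and redefine $u(\theta)=|w(\theta)|e$ for $\theta>t$. As $h\downarrow0$, uniformly in $s$,

$$G(t+h,s)=G(t,s)+2h(s-t)_+\big(|w(t)|\langle e,a_s\rangle-\langle w(t),b_s\rangle\big)+o(h).$$

The coefficient of $h$ is continuous in $s$ and nonpositive at every maximizer of $G(t,\cdot)$. It is therefore below $\varepsilon/2$ on a neighborhood of the maximizers. Outside that neighborhood, $G(t,\cdot)$ is below its maximum by a fixed amount. Hence $E_u(t+h)\le E_u(t)+\varepsilon h$ for small $h$, which contradicts the choice of $t$.

Thus $t=H$. Since $P(H,s)=x(s)$ and $Q(H,s)=y(s)\in B$, it follows that $\operatorname{dist}(x(s),X)^2\le\delta+\varepsilon H$ on $[0,H]$. A weak limit as $\varepsilon\to0$ gives the required input. ∎

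### B. Extremal Boxes

Let $h>0$, let $I\subset\mathbb Z$ be finite, and define

$$s_i=e^{ih},\qquad c_i=\sqrt{3h}\,s_i,\qquad B_I=\prod_{i\in I}[-c_is_i,c_is_i].$$

When coasting from the origin with velocity $c=(c_i)_{i\in I}$, coordinate $i$ reaches its wall at time $s_i$. Hence

$$\operatorname{dist}(sc,B_I)^2=\sum_{i\in I}c_i^2(s-s_i)_+^2 .$$

Let $\varphi(z)=\tfrac34z(2-z)_+$, and consider the motion

$$y(0)=0,\qquad\dot y(0)=c,\qquad\ddot y_i(t)=-\frac{c_i}{s_i}\varphi(t/s_i).\tag{6}$$

Since $\int_0^2\varphi\,dz=\int_0^2z\varphi\,dz=1$, the coordinate $y_i$ increases to $c_is_i$ and stops there. Thus $y$ stays in $B_I$. Appendix A shows that

$$|\ddot y(t)|^2\le\frac94+4h,\qquad\Big|\sum_{i\in\mathbb Z}c_i^2(s-s_i)_+^2-\frac{s^4}4\Big|\le hs^4.\tag{7}$$

**Theorem 2.** For every bounded open convex $X\subset\mathbb R^n$ and every initial state of (2), there is a safe input with $\|u\|_\infty\le\frac32\beta$. Consequently,

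$$\beta\le U_\infty\le\tfrac32\beta .$$

No smaller constant is valid in all dimensions, even if $X$ is a box and $x_0$ is its center.

*Proof.* If $\beta=0$, take $u=0$. Otherwise, rescale space so that $\beta=1$. Then $\operatorname{dist}(x_0+sv_0,X)^2\le s^4/4$.

Fix $H>1$ and let $I=\{i:h\le s_i\le H\}$. For $s\le H$, the terms of the sum in (7) with $i\notin I$ add up to at most $3h^3H^2/(1-e^{-2h})$. Thus the motion (6) satisfies (5) with

$$\delta=hH^4+\frac{3h^3H^2}{1-e^{-2h}},$$

which tends to $0$ with $h$. Apply Theorem 1 and take a weak limit as $h\to0$. This gives an input with $|u|\le3/2$ that keeps $x$ in $\overline X$ on $[0,H]$. A weak-star limit as $H\to\infty$ is safe and obeys the same bound.

For sharpness, let $I=\{0,\dots,n-1\}$, $\overline X=B_I$, $x_0=0$, and $v_0=c$. By (7), $\beta^2\le1+4h$. For any safe input, the condition $x_i(2s_i)\le c_is_i$ gives

$$c_is_i\le\int_0^{2s_i}(2s_i-t)|u_i(t)|\,dt .$$

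The Cauchy–Schwarz inequality with weight $1+t$ yields

$$3hs_i^4\le\Big(\frac43s_i^4+\frac83s_i^3\Big)\int_0^{2s_i}\frac{u_i(t)^2}{1+t}\,dt .$$

Solving for the integral and summing over $i$ gives

$$U_\infty^2\,\log\big(1+2e^{(n-1)h}\big)\ge\frac{9h}4\sum_{i=0}^{n-1}\frac1{1+2e^{-ih}} .$$

Therefore $\liminf_{n\to\infty}U_\infty/\beta\ge\frac32(1+4h)^{-1/2}$, and $h>0$ is arbitrary. ∎

**Corollary 1 (Viability kernel).** The set of states in $X\times\mathbb R^n$ that admit a safe input with $|u|\le M$ contains $\{\beta\le2M/3\}$ and is contained in $\{\beta\le M\}$.

**Remark 3.** Since $\beta$ is homogeneous of degree two in $v_0$, the inner set is the outer set with velocities scaled by $\sqrt{2/3}\approx0.816$. Unlike the sets in [7], neither is claimed to be invariant itself. Ellipsoidal input bounds are covered by a linear change of coordinates.

## IV. Controller Synthesis

The input in Theorem 2 is chosen separately for each initial state. This section constructs one feedback for all of them.

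### A. Control Law

Fix a target $x_{\rm d}\in X$ and a time scale $T>0$. The reciprocal of the time to contact is the Funk metric

$$F(x,v)\triangleq\max_{|a|=1}\frac{\langle a,v\rangle}{d_a(x)} .$$

Define

$$\tau\triangleq\frac1{\max\{F,\,1/(2T)\}},\qquad\lambda\triangleq\Big(\frac\tau T-1\Big)_+,\qquad\xi\triangleq(1-\lambda)\,\Pi(x+3\tau v)+\lambda x_{\rm d},$$

and consider the control law

$$u=\kappa(x,v)\triangleq\frac{\xi-x-3\tau v}{\tau^2}.\tag{8}$$

This is a proportional-derivative law scheduled by the time to contact. When $\tau\le T$, it reduces to $\kappa=-r(x+3\tau v)/\tau^2$. When $\tau=2T$, it is a linear regulator.

The map $\kappa$ is locally Lipschitz on $X\times\mathbb R^n$. Since $\xi$ and $x+\tau v$ belong to $\overline X$,

$$|v|\le\Delta/\tau,\qquad|\kappa|\le4\Delta/\tau^2.\tag{9}$$

**Remark 4.** Evaluating (8) takes one intersection of a ray with $\partial X$ and one projection. Both have closed forms for boxes and balls. For a general polytope, the projection is a quadratic program.

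### B. Stability and Cost Analysis

To cover the nonlinear case as well, the next two propositions concern any solution in $X\times\mathbb R^n$ of

$$\dot x=v,\qquad\dot v=\kappa(x,v)-\alpha(t)v,\tag{10}$$

where $\alpha$ is continuous and nonnegative.

**Proposition IV.1.** Along (10), $\tau$ is nondecreasing, and $\dot\tau\ge1$ almost everywhere on $\{\tau<2T\}$. Moreover,

$$\operatorname{dist}(x(t),\partial X)\ge e^{-t/\tau(0)}\operatorname{dist}(x_0,\partial X).$$

*Proof.* Let $F_a=\langle a,v\rangle/d_a(x)$. Since $\dot d_a=-\langle a,v\rangle$ and $\langle a,\xi-x\rangle\le d_a$,

$$\dot F_a\le F_a^2+\frac1{\tau^2}-\frac{3F_a}\tau-\alpha F_a .$$

The function $F$ is locally Lipschitz in time. Wherever it is differentiable, $\dot F=\dot F_a$ for a maximizing $a$, because $F-F_a$ has a minimum at that time. On $\{\tau<2T\}$, one has $F=1/\tau$. Hence $\dot F\le-F^2$ there, that is, $\dot\tau\ge1$. On $\{\tau=2T\}$, $\dot\tau=0$ almost everywhere.

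Finally, $\dot d_a\ge-Fd_a\ge-d_a/\tau(0)$ for every $a$, which gives the distance bound. ∎

**Proposition IV.2.** Along (10), if $\tau(t)\le T$, then

$$|\kappa(x(t),v(t))|\le8\,\mu\big(t+3\tau(t)\big).\tag{11}$$

Consequently, $|\kappa|\le\max\{8\beta,\,4\Delta/T^2\}$ at all times.

*Proof.* Fix such a $t$ and let $s=t+3\tau(t)$. For $\theta\le t$, Proposition IV.1 gives $\tau(\theta)\le T$. With $x,v,\tau,\alpha$ evaluated at $\theta$,

$$\frac{d}{d\theta}\,\frac12\big|r(x+(s-\theta)v)\big|^2=-(s-\theta)\Big\langle r(x+(s-\theta)v),\ \frac{r(x+3\tau v)}{\tau^2}+\alpha v\Big\rangle .$$

By Proposition II.2, this is nonpositive. Comparing $\theta=t$ with $\theta=0$ gives

$$\tau(t)^2|\kappa|\le|r(x_0+sv_0)|=\tfrac12s^2\mu(s).$$

Proposition IV.1 also gives $\tau(t)\ge t$. Hence $s\le4\tau(t)$, and (11) follows. For $\tau\ge T$, use (9). ∎

**Theorem 3.** Let $X$ be bounded, open, and convex, and consider (2) with the law (8).

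1. The set $X\times\mathbb R^n$ is forward invariant. The equilibrium $(x_{\rm d},0)$ is asymptotically stable, and every solution converges to it exponentially.
2. For every initial state and every $1<p\le\infty$,
$$\|u\|_p\le C_pU_p+7\Delta\,T^{1/p-2},\qquad C_p\triangleq8\cdot4^{-1/p}A_p.\tag{12}$$
In particular, $C_\infty=8$ and $C_2=32/3$.
3. Let $W$ contain $\{|v|\le\Delta/T\}$. If $W$ is an open ball centered at $0$, or if $X$ and $W$ are both open boxes, then $X\times W$ is forward invariant.

*Proof.* By Proposition IV.1 and (9), solutions stay in compact subsets of $X\times\mathbb R^n$ on bounded time intervals. They therefore exist for all $t\ge0$.

Let $t_1$ and $t_2$ be the first times at which $\tau\ge T$ and $\tau=2T$, respectively. Then $t_2\le2T$ and $t_2-t_1\le T$. After $t_2$, and also near the equilibrium, the error $e=x-x_{\rm d}$ satisfies

$$\ddot e+\frac3{2T}\dot e+\frac1{4T^2}e=0.\tag{13}$$

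This proves 1).

On $(0,t_1)$, the function $s=t+3\tau(t)$ satisfies $\dot s\ge4$. Changing variables in (11) and applying Proposition II.1 gives

$$\|u\|_{L^p(0,t_1)}\le8\cdot4^{-1/p}\|\mu\|_p\le C_pU_p .$$

Appendix B shows that $\|u\|_{L^p(t_1,\infty)}\le7\Delta T^{1/p-2}$. This proves 2).

Before $t_1$, Proposition II.2 gives $\langle u,v\rangle\le0$, so $|v|$ is nonincreasing. If $X$ is a box, the same holds for each $|v_i|$. From $t_1$ on, $|v|\le\Delta/T$ by (9). This proves 3). ∎

**Remark 5.** An additive term in (12) is unavoidable, since $U_p=0$ at every state of rest. It can be made arbitrarily small by increasing $T$, at the price of slower convergence. The constants $C_p$ are not claimed to be optimal.

### C. Nonlinear Systems

Consider the class of [1],

$$\dot x_1=g_1(x_1)x_2,\qquad\dot x_2=f_2(x_1,x_2)+g_2(x_1,x_2)u,\tag{14}$$

with $x_1,x_2,u\in\mathbb R^n$ and safe set $\mathcal S=X\times W$. Here $W$ is any open convex set with $\{|z|<\rho\}\subset W\subset\{|z|<R\}$, where $0<\rho\le R$. Its gauge is $N(z)=\inf\{c>0:z\in cW\}$.

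**Assumption 1.** Near $\overline{\mathcal S}$, the map $g_1$ is $C^2$, and $f_2$ and $g_2$ are $C^1$. The matrices $g_1$ and $g_2$ are nonsingular on $\overline{\mathcal S}$.

**Remark 6.** In [1], nonsingularity is required only on $\mathcal S$. The condition imposed there on the zeros of $f_2$ is not needed here.

Let $\Gamma=(Dg_1(x_1)[g_1x_2])x_2$, and define

$$b=g_1^{-1}\big(\kappa(x_1,g_1x_2)-\Gamma\big),\qquad u=g_2^{-1}\big(b-N(b)x_2-f_2\big).\tag{15}$$

Let $U^{\mathcal S}_\infty$ be the infimum of $\|u\|_\infty$ over the inputs that keep the state of (14) in $\overline{\mathcal S}$. Below, $\|\cdot\|$ denotes the maximum of the Euclidean or operator norm over $\overline{\mathcal S}$.

**Theorem 4.** Under Assumption 1, the locally Lipschitz law (15) renders $\mathcal S$ forward invariant. The point $(x_{\rm d},0)$ is asymptotically stable and attracts all of $\mathcal S$. From every initial state in $\mathcal S$,

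$$\|u\|_\infty\le8(1+R/\rho)\,\|g_1^{-1}\|\,\|g_2^{-1}\|\,\|g_1g_2\|\;U^{\mathcal S}_\infty+c_0,$$

where $c_0$ is independent of the initial state.

*Proof.* The variables $x=x_1$ and $v=g_1x_2$ satisfy (10) with $\alpha=N(b)$. By Proposition IV.2, $\kappa$, $b$, and $\alpha$ are bounded while the solution is in $\mathcal S$. Since $\dot x_2=b-\alpha x_2$ and $N$ is sublinear,

$$\tfrac d{dt}N(x_2)\le\alpha\big(1-N(x_2)\big)$$

almost everywhere. Thus $1-N(x_2)$ decays at most exponentially. Together with Proposition IV.1, this gives global existence and invariance.

For $t\ge2T$, and near the equilibrium, (13) holds with $3/(2T)$ replaced by the bounded coefficient $\gamma=3/(2T)+\alpha$. The function $V=|\dot e|^2+|e|^2/(4T^2)+\varepsilon\langle e,\dot e\rangle$ then satisfies

$$\dot V=-(2\gamma-\varepsilon)|\dot e|^2-\varepsilon\gamma\langle e,\dot e\rangle-\frac{\varepsilon}{4T^2}|e|^2 .$$

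The choice $\varepsilon=0$ gives stability, and a small $\varepsilon>0$ gives convergence.

If an input $u^*$ keeps the state in $\overline{\mathcal S}$, then $\ddot x_1=\Gamma+g_1f_2+g_1g_2u^*$ is a safe input of (2). Hence $\beta\le\|g_1g_2\|U^{\mathcal S}_\infty+\|\Gamma+g_1f_2\|$. Moreover, $|N(b)x_2|\le(R/\rho)|b|$. Substituting these bounds and $|\kappa|\le8\beta+4\Delta/T^2$ into (15) completes the proof. ∎

## V. Obstruction at Higher Relative Degree

Consider $y^{(k)}=u$ with the constraint $y\in\overline X$, and define safe inputs and $U_p$ as before. Let $P(t)$ be the motion under zero input, and let

$$\beta_k\triangleq\sup_{t>0}\frac{k!\operatorname{dist}(P(t),X)}{t^k}.$$

A supporting half-space with outer unit normal $a$ is respected by the constant input $-\beta_ka$. Thus $\beta_k$ is the analogue of $\beta$.

**Theorem 5.** Let $k\ge3$, $1<p<q\le\infty$, and $C>0$. There are a bounded open polytope $X\subset\mathbb R^3$ with at most $k+7$ facets and an initial state with $y(0)\in X$ such that $U_p$ and $U_q$ are finite and every safe input satisfies

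$$\|u\|_p>CU_p\qquad\text{or}\qquad\|u\|_q>CU_q .$$

If $q=\infty$, the example can be chosen so that also $U_\infty>C\beta_k$.

*Proof.* Fix $\gamma\in(1/q,1/p)$. For $0<\delta<1/(2k)$, let

$$\varepsilon=\delta^{k-\gamma},\qquad M=32/\delta^2,\qquad t_j=1+j\delta\quad(j=0,\dots,k).$$

Choose the initial state so that $P(t)=(Mt,Mt^2,0)$. Define

$$\ell_j(y)=y_2-2t_jy_1+Mt_j^2+(-1)^jy_3/\varepsilon,\qquad X=\{y:\ell_j(y)>1\text{ for all }j\}\cap(-R,R)^3,$$

where $R$ is chosen last. Note that $0\in X$ and

$$\ell_j(P(t)+e)=M(t-t_j)^2+e_2-2t_je_1+(-1)^je_3/\varepsilon.\tag{16}$$

Below, $c$ denotes constants independent of $\delta$.

*Two safe maneuvers.* The first has $e=(0,e_2,0)$, where $e_2\ge0$ is a fixed smooth function supported in $(0,3)$ and equal to $1$ on $[1/2,2]$. Outside $[1/2,2]$, $M(t-t_j)^2\ge1$. Thus (16) is at least $1$ at all times, and $\|e^{(k)}\|_q\le c$.

The second has $e=(0,0,e_3)$, where

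$$e_3(t)=\varepsilon\sum_{j=0}^k(-1)^j\chi\big((t-t_j)/\delta\big).$$

Here $\chi$ is a fixed smooth function with values in $[0,1]$, supported in $(-1/2,1/2)$ and equal to $1$ on $[-1/4,1/4]$. If $|t-t_j|\le\delta/4$, the last term of (16) equals $1$. Otherwise, the first term is at least $2$ and the last is at least $-1$. Thus (16) is again at least $1$, and $\|e^{(k)}\|_p\le c\,\delta^{1/p-\gamma}$.

To stop both motions, replace $P(t)$ by $P(L\vartheta(t/L))$ with $L\ge3$. Here $\vartheta$ is a fixed smooth nondecreasing function that is the identity on $[0,1]$ and constant on $[2,\infty)$. The inequalities $\ell_j\ge1$ persist. The added input is supported in $[L,2L]$ and bounded by $cML^{2-k}$. Since $k\ge3$ and $p>1$, its $L^p$ and $L^q$ norms tend to zero as $L\to\infty$.

Choose $L$ so that these two norms and $ML^{2-k}$ are at most $\delta$. Then choose $R$ so that the cube contains both motions. It follows that

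$$U_p\le c\,\delta^{1/p-\gamma},\qquad U_q\le c.\tag{17}$$

*Lower bound.* Let $u$ be safe, and let $e=y-P$. Then $e^{(k)}=u$ with zero initial data, so $|e|\le2\int_0^2|u|\,dt$ on $[0,2]$.

If $\int_0^2|u|\,dt>1/16$, then $\|u\|_p$ and $\|u\|_q$ both exceed $1/32$.

Otherwise, $|e_2-2t_je_1|\le1/2$ on $[0,2]$, and (16) at $t=t_j$ gives $(-1)^je_3(t_j)\ge\varepsilon/2$. The integral formula for the $k$th difference and Hölder's inequality yield

$$\varepsilon\le\Big|\sum_{j=0}^k(-1)^j\binom kje_3(t_j)\Big|=\Big|\int_{[0,\delta]^k}u_3(1+\theta_1+\dots+\theta_k)\,d\theta\Big|\le\delta^{k-1/q}\|u\|_q .$$

Hence $\|u\|_q\ge\delta^{1/q-\gamma}$. For small $\delta$, these two cases and (17) prove the first claim.

If $q=\infty$, the two cases also give $U_\infty\ge1/32$. By the second maneuver, $\operatorname{dist}(P(t),X)$ vanishes for $t\le1/2$ and is at most $\varepsilon$ for $t\le L$. For $t\ge L$, it is at most $|P(t)|\le2Mt^2$. Therefore $\beta_k\le k!\max\{2^k\varepsilon,2\delta\}$, which tends to zero with $\delta$. ∎

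**Remark 7.** Theorem 5 does not exclude safe controllers at higher relative degree. It shows that, for general convex sets, no design can satisfy an analogue of (12) with universal constants and an arbitrarily small additive term.

## VI. Application to Safe Attitude Control

The rigid body in [1] has the form (14), where $x_1$ holds the 3-2-1 Euler angles, $x_2=\omega$ is the angular velocity, and $u$ is the torque. The angles are bounded by $\pi/3$, the rates are bounded by $(0.03,0.02,0.01)$, and the inertia matrix is $\operatorname{diag}(1,2,3)$. The determinant of $g_1^{-1}$ is the cosine of the pitch angle, which is at least $1/2$ on $\overline{\mathcal S}$. Theorem 4 therefore applies, and (15) is in closed form.

For a comparison, let the target be the origin. Start in pure roll, at distance $d$ from the roll limit, with $\omega_1=0.015$. Both controllers preserve pure roll, and the least peak torque among pure-roll maneuvers is $\beta=\omega_1^2/(2d)$.

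Under (15), $u_1=\kappa_1-|\kappa_1|\omega_1/0.03$. While $\tau\le T$, the rate $|\omega_1|$ does not increase, so $|u_1|\le\frac32|\kappa_1|$. Afterward, $|u_1|\le2|\kappa_1|$. By (9) and (11),

$$\|u\|_\infty\le\max\{12\beta,\,8\Delta/T^2\}.$$

Table II evaluates this bound for $T=10$. It also lists the initial torque of the law of [1] with the settings used there, namely $\eta=\operatorname{atanh}$ and $k_1=0.1$.

**Table II. Torque magnitudes in pure roll, evaluated from the formulas.**

| $d$ | Least pure-roll peak | Peak bound for (15) | Initial torque of [1] |
|---|---|---|---|
| $10^{-3}$ | $0.1125$ | $1.35$ | $29.2$ |
| $10^{-5}$ | $11.25$ | $135$ | $2.8\times10^5$ |

## VII. Conclusions

For a double integrator in a bounded convex set with a Euclidean input norm, the worst supporting half-space determines the least peak input up to the sharp factor $3/2$, and boxes are extremal. One static feedback achieves non-conservative invariance and stabilization within a dimension-free factor of the least $L^p$ cost, for every $p>1$ and up to an arbitrarily small additive term. A peak bound with plant-dependent constants holds for the fully actuated nonlinear class. At relative degree three or more, the half-space test and simultaneous near-optimality both fail, so these guarantees depend on the two-level structure used in [1]. All results assume an exact model.

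## Appendix A. Estimates for the Extremal Boxes

Let $f\ge0$ be continuous on $(0,\infty)$, first nondecreasing and then nonincreasing, with $\int_0^\infty f(z)\,dz/z<\infty$. A Riemann sum in the variable $\log z$ differs from the integral by at most the step times the total variation. Hence, for every $z_0>0$,

$$\Big|h\sum_{i\in\mathbb Z}f(z_0e^{ih})-\int_0^\infty f(z)\frac{dz}z\Big|\le2h\max f .$$

For $f=\varphi^2$, the integral is $3/4$ and the maximum is $9/16$. Since $|\ddot y(t)|^2=3h\sum_{i\in I}\varphi(t/s_i)^2$, the first bound in (7) follows.

For $f(z)=z^2(1-z)_+^2$, the integral is $1/12$ and the maximum is $1/16$. Since $\sum_ic_i^2(s-s_i)_+^2=3hs^4\sum_if(s_i/s)$, the second bound follows.

## Appendix B. Input After the Braking Phase

By (9), $|u|\le4\Delta/T^2$ after $t_1$. Hence $\int_{t_1}^{t_2}|u|\,dt\le4\Delta/T$. After $t_2$, $\tau=2T$, and (13) gives

$$v(t)=w_-e^{-\nu_-(t-t_2)/\tau}+w_+e^{-\nu_+(t-t_2)/\tau},$$

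where

$$\nu_\pm=\frac{3\pm\sqrt5}2,\qquad w_\mp=\pm\frac{\nu_\pm v(t_2)+\tau u(t_2)}{\sqrt5}.$$

Using (9) again,

$$\int_{t_2}^\infty|u|\,dt\le|w_-|+|w_+|\le\frac{3|v(t_2)|+2\tau|u(t_2)|}{\sqrt5}\le\frac{11\Delta}{2\sqrt5\,T}<\frac{3\Delta}T .$$

Therefore

$$\|u\|_{L^p(t_1,\infty)}\le(7\Delta/T)^{1/p}(4\Delta/T^2)^{1-1/p}\le7\Delta T^{1/p-2}.$$
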